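# A Short Convergence Proof for Multidisk H∞ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Apkarian and Noll for their nonsmooth descent method in multidisk H∞ synthesis. A stabilizing accumulation point of the iterates is shown to be critical under two conditions on its active frequencies: the gain at each of them is differentiable in the controller, and each is approached by sampled frequencies as the iterates approach the point. Both conditions follow from the original hypotheses. The proof examines the frequency at which a trial step is rejected, and uses only Taylor's formula, compactness and the first-order condition of the tangent program. Examples show that neither condition can be omitted.

**Keywords:** H∞ synthesis, multidisk problems, nonsmooth optimization, semi-infinite programming, Armijo line search.

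## 1 Introduction

A feedback controller usually has to meet several specifications at once. When each is measured in a weighted H∞ norm, one is led to the multidisk problem of minimizing

$$f(K)=\max_{i=1,\dots,N}\|T_{w^i\to z^i}(K)\|_\infty \tag{1}$$

over stabilizing controllers $K$. Apkarian and Noll [1] linearize the gain at finitely many frequencies, compute a direction from these data, and perform an Armijo line search. Their main result [1, Theorems 4.4 and 4.5] says that a stabilizing accumulation point is critical if its gain has finitely many smooth, nondegenerate highest peaks, and if the nearby peaks of the iterates are sampled.

The proof in [1] has three stages. First, the subdifferential of the H∞ norm, Clarke's chain rule and a minimax exchange show that an optimality function vanishes exactly at critical points. Second, the implicit function theorem reduces (1) locally to a finite minimax problem, of the kind treated by Polak [11]. Third, one invokes continuity of the optimality function, the direction and the frequency grid, together with a semicontinuity property of the step size, which is asserted there without details.

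Another route is offered by the theory of Taylor-like models [6, 9]. It assumes a two-sided bound on the model error, uniform in the base point. For a model built on sampled frequencies, this bound has to be established first, and the peaks must again be controlled. Convergence is also known for bundle methods [2], and for semi-infinite methods that use nearly active local maximizers [7], but these are different algorithms.

Here we bypass all three stages. If the predicted decrease does not tend to zero, then arbitrarily short steps are rejected. The peak frequencies of the rejected controllers accumulate at an active frequency of the limit. Since that frequency is approached by samples, the tangent program has already accounted for it, which gives a contradiction. Only one frequency is followed, and it need not be a nondegenerate peak.

The ingredients are classical. Examining the last rejected step is the usual way to analyze Armijo's rule [3, Section 1.2], [9], and Panier and Tits [10] use the index responsible for a rejection to refine their subproblems. Lemma 3.2 is Danskin's argument [5] with a moving base point. Inequality (9) is the aggregation device of bundle methods [8], applied to a lower-$C^2$ function [12]; see [13] for the corresponding weak convexity of H∞ costs. Our contribution is to combine these ideas so that the reduction to a finite problem and the continuity analysis become unnecessary. No result from these works, or from [1], is assumed.

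Section 2 fixes the setting, and Section 3 writes $f$ as a maximum of smooth functions. Section 4 describes the algorithm and proves convergence. Section 5 discusses the hypotheses through examples.

### Notation

Real matrices carry the scalar product $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$ and its norm $\|\cdot\|$. We write $X^H$ for the conjugate transpose, $\overline\sigma$ for the largest singular value, and $\operatorname{co}$ for the convex hull. Frequencies range over the circle $\mathbb W=\mathbb R\cup\{\infty\}$, with local coordinate $1/\omega$ at infinity. For locally Lipschitz $f$, Clarke's directional derivative and subdifferential [4] are

$$f^\circ(K;H)=\limsup_{K'\to K,\ t\downarrow0}\frac{f(K'+tH)-f(K')}{t},\qquad \partial f(K)=\{\Phi:\langle\Phi,H\rangle\le f^\circ(K;H)\text{ for all }H\}.$$

The point $K$ is *critical* if $0\in\partial f(K)$.

## 2 The multidisk problem

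We are given plants

$$\begin{bmatrix}\dot x^i\\ z^i\\ y^i\end{bmatrix}=\begin{bmatrix}A^i&B_1^i&B_2^i\\ C_1^i&D_{11}^i&D_{12}^i\\ C_2^i&D_{21}^i&0\end{bmatrix}\begin{bmatrix}x^i\\ w^i\\ u^i\end{bmatrix},\qquad i=1,\dots,N,$$

with a common feedback $u^i=Ky^i$. As in [1], $K$ is static; dynamic controllers of fixed order are covered by appending their states to the plants. Let $\mathcal D$ be the open set of $K$ for which every $A^i+B_2^iKC_2^i$ is Hurwitz. The resolvent

$$R^i=(j\omega I-A^i-B_2^iKC_2^i)^{-1}$$

is continuous on $\mathcal D\times\mathbb W$, with value $0$ at $\omega=\infty$. The $i$th closed-loop channel is

$$T^i(K,j\omega)=(C_1^i+D_{12}^iKC_2^i)\,R^i\,(B_1^i+B_2^iKD_{21}^i)+D_{11}^i+D_{12}^iKD_{21}^i .$$

The derivative of $R^i$ with respect to $K$ in direction $H$ is $R^iB_2^iHC_2^iR^i$. Hence that of $T^i$ is $G_{12}^iHG_{21}^i$, where

$$G_{12}^i=(C_1^i+D_{12}^iKC_2^i)R^iB_2^i+D_{12}^i,\qquad G_{21}^i=C_2^iR^i(B_1^i+B_2^iKD_{21}^i)+D_{21}^i .$$

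The gain at frequency $\omega$ is the jointly continuous function $f(K,\omega)=\max_i\overline\sigma(T^i(K,j\omega))$, and $f(K)=\max_{\omega\in\mathbb W}f(K,\omega)$. The set of *active frequencies* is $\Omega(K)=\{\omega:f(K,\omega)=f(K)\}$.

## 3 Smooth minorants of the max-H∞ mapping

Let $\Xi$ be the compact set of indices $\xi=(\omega,i,q,v)$, where $\omega\in\mathbb W$, $1\le i\le N$, and $q,v$ are complex unit vectors of the output and input dimensions of $T^i$. Put

$$F_\xi(K)=\operatorname{Re}\,q^HT^i(K,j\omega)v .$$

Then $f(K,\omega)$ is the maximum of $F_\xi(K)$ over the indices with frequency $\omega$, and $f(K)$ is the maximum over all of $\Xi$. We denote the respective sets of maximizers by $\Xi(K,\omega)$ and $\Xi(K)$.

By Section 2, $F_\xi(K)$ and its first two derivatives in $K$ are jointly continuous on $\mathcal D\times\Xi$. On each closed ball $\mathcal B\subset\mathcal D$ they are therefore bounded uniformly in $\xi$. Thus $f$ is Lipschitz on $\mathcal B$, and Taylor's formula gives a constant $L$ with

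$$|F_\xi(K')-F_\xi(K)-\langle\nabla F_\xi(K),K'-K\rangle|\le L\|K'-K\|^2\qquad(K,K'\in\mathcal B,\ \xi\in\Xi). \tag{2}$$

The algorithm in [1] is written in terms of the matrices

$$\Phi_{Y,\omega}=f(K,\omega)^{-1}\sum_{i\in I_\omega(K)}\operatorname{Re}\{G_{21}^i(T^i)^HQ^iY^i(Q^i)^HG_{12}^i\}^T,\qquad Y^i\succeq0,\quad\sum_i\operatorname{Tr}Y^i=1. \tag{3}$$

Here $f(K,\omega)>0$, the set $I_\omega(K)$ consists of the channels attaining $f(K,\omega)$, and the columns of $Q^i$ are an orthonormal basis of the leading eigenspace of $T^i(T^i)^H$. The next statement serves only to match that notation with ours.

**Proposition 3.1** *The matrices (3) form the set $\operatorname{co}\{\nabla F_\xi(K):\xi\in\Xi(K,\omega)\}$.*

**Proof.** By Cauchy–Schwarz, $\xi=(\omega,i,q,v)$ lies in $\Xi(K,\omega)$ exactly when $i\in I_\omega(K)$, $q=Q^ie$ for a unit vector $e$, and $v=(T^i)^Hq/f(K,\omega)$. In that case $\nabla F_\xi(K)=\operatorname{Re}\{G_{21}^ivq^HG_{12}^i\}^T$ is the matrix (3) with $Y^i=ee^H$ and all other blocks zero. By the spectral theorem, the admissible $Y$ are the convex combinations of these. ■

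A short step is controlled by the index that is active at its *end* point.

**Lemma 3.2** *Let $K_n\to K\in\mathcal D$, $H_n\to H$ and $0<r_n\to0$. Then some $\xi\in\Xi(K)$ satisfies*

$$\limsup_{n\to\infty}\frac{f(K_n+r_nH_n)-f(K_n)}{r_n}\le\langle\nabla F_\xi(K),H\rangle. \tag{4}$$

**Proof.** Choose $\xi_n\in\Xi(K_n+r_nH_n)$. Since $f(K_n)\ge F_{\xi_n}(K_n)$, estimate (2) bounds the quotient by $\langle\nabla F_{\xi_n}(K_n),H_n\rangle+Lr_n\|H_n\|^2$ for large $n$. Pass to a subsequence that realizes the upper limit and along which $\xi_n\to\xi$. Continuity gives both $\xi\in\Xi(K)$ and (4). ■

**Remark.** The subdifferential formula of [1] is not needed below, but it follows at once. The lemma gives $f^\circ(K;H)\le\max_{\xi\in\Xi(K)}\langle\nabla F_\xi(K),H\rangle$. This maximum is at most $\liminf_{t\downarrow0}(f(K+tH)-f(K))/t$, because each of these $F_\xi$ touches $f$ from below at $K$. So $f$ is Clarke regular and $\partial f(K)=\operatorname{co}\{\nabla F_\xi(K):\xi\in\Xi(K)\}$. With Proposition 3.1, this is [1, Proposition 3.1 and Theorem 3.2].

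## 4 The nonsmooth descent method

### 4.1 Tangent program and line search

Fix $\alpha,\beta\in(0,1)$ and $\delta>0$. At $K\in\mathcal D$, choose a closed set of frequencies $\Omega_e(K)\supset\Omega(K)$; in [1] it is finite. Form the compact convex set

$$\mathcal P(K)=\operatorname{co}\big\{\big(F_\xi(K)-f(K),\,\nabla F_\xi(K)\big):\ \xi\in\Xi(K,\omega),\ \omega\in\Omega_e(K)\big\}. \tag{5}$$

The tangent program and the search direction are

$$\theta_e(K)=\max_{(a,\Phi)\in\mathcal P(K)}\Big(a-\frac1{2\delta}\|\Phi\|^2\Big),\qquad H(K)=-\frac1\delta\Phi(K), \tag{6}$$

where $(a(K),\Phi(K))$ is the maximizer. By Proposition 3.1, these are formulas (19) and (20) of [1]. Since $a\le0$ throughout $\mathcal P(K)$, we have $\theta_e(K)\le0$. The algorithm is as follows.

1. **Initialization.** Choose $K\in\mathcal D$.
2. **Frequencies.** Choose $\Omega_e(K)$.
3. **Direction.** Solve (6). Stop if $\theta_e(K)=0$.
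4. **Line search.** Take the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that $K+tH(K)\in\mathcal D$ and
$$f(K+tH(K))\le f(K)+\alpha t\,\theta_e(K). \tag{7}$$
5. **Update.** Move to $K+tH(K)$ and return to step 2.

Step 4 is printed in [1] with $\theta(K)$, the value of (6) for $\Omega_e(K)=\Omega(K)$, while the analysis there uses $\theta_e(K)$. Example 3 confirms that (7) is the correct reading.

We need two inequalities. The first-order condition for the maximizer in (6) says that every $(a,\Phi)\in\mathcal P(K)$ satisfies

$$a+\langle\Phi,H(K)\rangle\ \le\ a(K)-\frac1\delta\|\Phi(K)\|^2\ \le\ \theta_e(K). \tag{8}$$

Also, for $K,K'\in\mathcal B$, every $(a,\Phi)\in\mathcal P(K)$ satisfies

$$f(K')\ge f(K)+a+\langle\Phi,K'-K\rangle-L\|K'-K\|^2. \tag{9}$$

Indeed, (9) holds for the generators in (5) by (2) and $f\ge F_\xi$, and it is preserved by convex combinations.

If the algorithm stops, then $a(K)=0$ and $\Phi(K)=0$. Now (9) gives $f^\circ(K;\cdot)\ge0$, so $K$ is critical. If instead $\theta_e(K)<0$, the line search is finite. For $(0,\nabla F_\xi(K))\in\mathcal P(K)$ whenever $\xi\in\Xi(K)$, so Lemma 3.2 and (8) give $f^\circ(K;H(K))\le\theta_e(K)<\alpha\theta_e(K)$.

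### 4.2 Convergence

**Theorem 4.1** *Let a subsequence $K_n$, $n\in\mathcal N$, of the iterates converge to $K^*\in\mathcal D$. Assume that, for every $\omega\in\Omega(K^*)$,*

*(A) the function $f(\cdot,\omega)$ is differentiable at $K^*$;*

*(B) there are $\omega_n\in\Omega_e(K_n)$ with $\omega_n\to\omega$ along $\mathcal N$.*

*Then $K^*$ is a critical point of $f$.*

**Proof.** Write $a_n,\Phi_n,H_n,\theta_n,t_n$ for the quantities computed at $K_n$, and fix a closed ball $\mathcal B\subset\mathcal D$ centered at $K^*$. Limits are taken along $\mathcal N$, which we thin out as needed. The pairs $(a_n,\Phi_n)$ are bounded, so we may assume that they converge to $(a,\Phi)$, with $a\le0$. Then

$$H_n\to H=-\Phi/\delta,\qquad\theta_n\to\theta=a-\|\Phi\|^2/(2\delta)\le0 .$$

Suppose $\theta<0$. The values of $f$ along the iterates are decreasing and nonnegative, so (7) forces $t_n\theta_n\to0$, and hence $t_n\to0$. For large $n$, the step $r_n=t_n/\beta$ was therefore rejected. Since $K_n+r_nH_n\to K^*$, this trial point lies in $\mathcal D$, so it must have violated (7). Lemma 3.2 yields $\xi\in\Xi(K^*)$ with

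$$\alpha\theta\le\langle\nabla F_\xi(K^*),H\rangle. \tag{10}$$

The frequency $\omega$ of $\xi$ belongs to $\Omega(K^*)$. Take $\omega_n\to\omega$ as in (B), and choose $\eta_n\in\Xi(K_n,\omega_n)$. We may assume $\eta_n\to\eta$, and then $\eta\in\Xi(K^*,\omega)$ by continuity. Both $F_\xi$ and $F_\eta$ touch $f(\cdot,\omega)$ from below at $K^*$, so by (A) they have the same gradient there. By (8),

$$F_{\eta_n}(K_n)-f(K_n)+\langle\nabla F_{\eta_n}(K_n),H_n\rangle\le\theta_n .$$

In the limit this becomes $\langle\nabla F_\xi(K^*),H\rangle\le\theta$. Together with (10) it gives $\alpha\theta\le\theta$, which is impossible for $\theta<0$ and $\alpha<1$.

Hence $\theta=0$, that is, $a=0$ and $\Phi=0$. Apply (9) at $K_n$ to the pair $(a_n,\Phi_n)$ and pass to the limit:

$$f(K')\ge f(K^*)-L\|K'-K^*\|^2\qquad(K'\in\mathcal B).$$

Thus $f^\circ(K^*;\cdot)\ge0$, which means $0\in\partial f(K^*)$. ■

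### 4.3 Choice of frequencies

It remains to check (A) and (B) under the hypothesis made in [1] at $K^*\in\mathcal D$:

> $(\mathcal H)$ The set $\Omega(K^*)=\{\omega_1^*,\dots,\omega_p^*\}$ is finite, $f(K,\omega)$ is of class $C^2$ near each $(K^*,\omega_\nu^*)$, and $f_{\omega\omega}(K^*,\omega_\nu^*)<0$.

We have included the standing assumptions of finiteness and smoothness from [1, Section 4.3]. The condition printed there as $f_\omega\ne0$ must read $f_\omega=0$, which is automatic at a smooth maximum.

**Corollary 4.2** (Theorems 4.4 and 4.5 of [1]) *Let $K^*\in\mathcal D$ be an accumulation point of the iterates at which $(\mathcal H)$ holds. Suppose that, for iterates $K$ near $K^*$, the set $\Omega_e(K)$ contains the $p$ primary and secondary peaks, that is, the $p$ highest local maximizers of $f(K,\cdot)$. Then $K^*$ is critical, whatever other frequencies are sampled.*

**Proof.** Condition (A) is contained in $(\mathcal H)$. Surround the $\omega_\nu^*$ by small disjoint closed arcs $J_\nu$, and let $\omega_\nu(K)$ maximize $f(K,\cdot)$ on $J_\nu$. As $K\to K^*$, every limit point of $\omega_\nu(K)$ maximizes $f(K^*,\cdot)$ on $J_\nu$. Therefore

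$$\omega_\nu(K)\to\omega_\nu^*,\qquad f(K,\omega_\nu(K))\to f(K^*). \tag{11}$$

For $K$ near $K^*$, the function $f(K,\cdot)$ is strictly concave on each arc, and outside the arcs it stays below a constant smaller than $f(K^*)$. So the $\omega_\nu(K)$ are its $p$ highest local maximizers, and (11) gives (B). ■

Theorem 4.4 of [1] is the case $\Omega_e(K)=\{\omega_1(K),\dots,\omega_p(K)\}$. Theorem 4.5 adds a grid that depends continuously on $K$. The corollary allows any grid.

**Remark.** Curvature was used only to count the peaks, and (11) holds whenever $\Omega(K^*)$ is finite. In that case (B) is also ensured by sampling all local maximizers with gain above $\rho f(K)$, for a fixed $\rho\in(0,1)$. For arbitrary $\Omega(K^*)$, it is ensured by including meshes of $\mathbb W$ whose width tends to zero.

## 5 Examples

Throughout this section $K=[\kappa\ \ \mu]$, $\alpha=\beta=\frac12$ and $\delta=1$. The first two examples reproduce the familiar zigzagging of steepest descent at a kink.

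**Example 1.** *Condition (A) cannot be omitted.* Take two plants with $A=-1$, $B_1=5$, $B_2=C_1=1$, $C_2=0$, $D_{11}=D_{12}=0$ and $D_{21}=[\pm2\ \ 1]^T$. Every $K$ is stabilizing, and

$$T^1=\frac{5+\mu+2\kappa}{s+1},\qquad T^2=\frac{5+\mu-2\kappa}{s+1}.$$

For $\mu>-5$ we have $f(K)=5+\mu+2|\kappa|$, and the only peak is $\omega=0$. We take $\Omega_e(K)=\{0\}$, so that (B) holds.

If $\kappa\ne0$ and $\mu\ge-2$, then $H=-[2\operatorname{sign}\kappa\ \ 1]$ and $\theta_e=-\frac52$. A step $t\le1$ changes $f$ by $\max\{-5t,\ 3t-4|\kappa|\}$, so (7) holds exactly when $t\le\frac{16}{17}|\kappa|$. Starting from $K_0=[\frac43\ \ 0]$, induction gives

$$t_n=2^{-n},\qquad\kappa_n=\tfrac43\big(-\tfrac12\big)^n,\qquad\mu_n=-2+2^{1-n}.$$

The limit $K^*=[0\ \ {-2}]$ is not critical, since $\partial f(K^*)=[-2,2]\times\{1\}$.

Both channels are scalar. Hence the smoothness assumed in [1] does not follow from simplicity of the leading eigenvalue in each channel separately. It does follow from simplicity for the block-diagonal matrix formed from all channels. ■

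**Example 2.** *Condition (B) cannot be omitted.* In the second plant, set $C_1=-1$, $D_{11}=5$ and $D_{12}=1$. Then $T^2=(5+\mu-2\kappa)s/(s+1)$, whose peak is at infinity. With $\Omega_e(K)=\Omega(K)$, the function $f$ and the iterates are those of Example 1. Now $\Omega(K^*)=\{0,\infty\}$, and (A) holds at both frequencies. But each iteration samples only one of them, so (B) fails along every subsequence. ■

**Example 3.** *The line search must use $\theta_e$.* In Example 2, take $\Omega_e(K)=\{0,\infty\}$ and $K=[\kappa\ \ 0]$ with $0<\kappa<\frac18$. The set $\mathcal P(K)$ is the segment joining $(0,[2\ \ 1])$ and $(-4\kappa,[-2\ \ 1])$. Program (6) gives $H=-[\kappa\ \ 1]$, and a step $t\le1$ lowers $f$ by $(1+2\kappa)t<\frac54t$. With $\theta(K)=-\frac52$ in place of $\theta_e(K)$, test (7) would reject every step. ■

## 6 Conclusion

The convergence theorem for multidisk H∞ synthesis follows by comparing two inequalities at a single frequency: the failed Armijo test (10) and the optimality condition (8). At a stabilizing accumulation point, the comparison needs only differentiability of the gain in the controller at the active frequencies, and samples that approach those frequencies. As in the original theorem, the conclusion is criticality. Neither local optimality nor the existence of a stabilizing accumulation point is asserted.

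## References

[1] P. Apkarian and D. Noll, *Nonsmooth optimization for multidisk H∞ synthesis*, European J. Control, 12 (2006), pp. 229–244.

[2] P. Apkarian, D. Noll, and O. Prot, *A proximity control algorithm to minimize nonsmooth and nonconvex semi-infinite maximum eigenvalue functions*, J. Convex Analysis, 16 (2009), pp. 641–666.

[3] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[5] J. M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math., 14 (1966), pp. 641–664.

[6] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria*, arXiv:1610.03446.

[7] C. Gonzaga, E. Polak, and R. Trahan, *An improved algorithm for optimization problems with functional inequality constraints*, IEEE Trans. Aut. Control, 25 (1980), pp. 49–54.

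[8] K. C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization*, Lecture Notes in Math. 1133, Springer, 1985.

[9] P. Ochs, J. Fadili, and T. Brox, *Non-smooth non-convex Bregman minimization: unification and new algorithms*, arXiv:1707.02278.

[10] E. R. Panier and A. L. Tits, *A globally convergent algorithm with adaptively refined discretization for semi-infinite optimization problems arising in engineering design*, IEEE Trans. Aut. Control, 34 (1989), pp. 903–908.

[11] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, 1997.

[12] R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, 1998, Chapter 10.

[13] Y. Watanabe, F.-Y. Liao, and Y. Zheng, *Policy optimization in robust control: weak convexity and subgradient methods*, preprint, 2025.
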